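\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbw}{\mathbf{w}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title[A sharp consensus threshold for constrained CBO]{A sharp consensus threshold for constrained Consensus Based Optimization and its consequences in Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine exactly when the predictor-corrector Consensus Based Optimization (CBO) algorithm with common Gaussian noise reaches consensus. The feasible set is any compact convex set whose equality constraints couple all coordinates, as a budget constraint does. The answer is the sign of one Lyapunov exponent $\Lambda$, which does not depend on the objective function, the temperature, the number of particles or the inequality constraints. If $\Lambda<0$, the particles converge almost surely to a point of the relative interior, and their diameter decays at the exact rate $\Lambda$. If $\Lambda\ge0$, consensus fails almost surely, and the best sampled value tends to the global minimum. In high dimension $d$, we show that $e^\Lambda$ tends to an $L^p$-norm of the random multiplier of the scheme, with $p=1$ on the simplex and $p=2/(2-\theta)$ under $d^\theta$ generic factor constraints. Thus the projection, although it is a contraction, can destroy consensus, and the known mean-square condition is optimal in the class of convex sets. Above the threshold on the simplex, no choice of weights, including zero temperature, can make the algorithm converge to a diversified portfolio.
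\end{abstract}

\maketitle

\section{Introduction}
Consensus based optimization (CBO) is a derivative-free method in which a population of particles drifts toward its Gibbs-weighted average and explores with a noise proportional to the distance from that average \cite{C-J-L-Z,P-T-T-M}. Its output is the point at which the population collapses. For large populations, accuracy on a finite time horizon has been proved through the mean-field limit, both without constraints \cite{F-K-R} and with them \cite{B-C-F,B-H-P}. For a fixed population, the first question is whether a collapse occurs at all. Since exploration calls for strong noise, one wants to know how much noise the algorithm tolerates.

Ha, Jin and Kim \cite{H-J-K2,H-J-K} studied this question when all particles share the same noise. In their Euler scheme, with drift rate $\lambda$, noise intensity $\sigma$ and time step $h$, each coordinate of a relative position is multiplied at each step by an independent copy of
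\[ \xi=1-\lambda h+\sigma\sqrt h\,\eta,\qquad \eta\sim\mathcal N(0,1). \]
We set $\rho_p:=(\bbe|\xi|^p)^{1/p}$ and $\rho_0:=\exp\bbe\log|\xi|$, so that $\rho_p$ is continuous and strictly increasing in $p$. Bae, Ha, Kang, Lim, Min and Yoo \cite{B-H-K} added a projection onto a convex feasible set and applied the resulting algorithm to portfolio selection. They proved consensus under the condition
\begin{equation}\label{ms}
\sigma^2+\lambda^2h<2\lambda,\qquad\mbox{that is,}\qquad \rho_2<1 .
\end{equation}
Further sufficient conditions are known for heterogeneous noise \cite{K-H-J-K}, for an additional average drift \cite{B-H-M} and in Hilbert spaces \cite{H-H-K}. Almost sure rates for unconstrained dynamics are studied in \cite{G-H-N}. We are not aware of any necessary condition for the constrained algorithm.

On $\bbr^d$, the logarithm of each coordinate distance is a random walk, and consensus holds exactly when $\rho_0<1$. This is far weaker than \eqref{ms}: for any $\lambda,\sigma>0$ it holds once $h$ is small. As the projection never increases a distance, one may expect \eqref{ms} to be an artifact of the mean-square method. We show that it is not. The projection passes part of the spread of one coordinate to the others, where independent multipliers amplify it again.

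We have three main results. First, for feasible sets whose equality constraints couple all coordinates, we prove that consensus holds \emph{if and only if} a Lyapunov exponent $\Lambda$ of those constraints is negative (Theorem \ref{T1}). The result covers the critical case $\Lambda=0$, all initial data and every number of particles, and it describes the dynamics on both sides of the threshold.

Second, we compute $\Lambda$ in high dimension (Theorems \ref{T2} and \ref{T3}). The threshold tends to $\rho_1=1$ on the simplex, and to $\rho_{2/(2-\theta)}=1$ under $d^\theta$ generic factor constraints. It follows that consensus holds on every compact convex set if and only if $\rho_2\le1$. In the whole range $\rho_0<1<\rho_2$, there are feasible sets on which the projection destroys a consensus that would occur without it.

Third, we replace the Gibbs weights on the simplex by an arbitrary rule, such as a cooling schedule or selection of the best particle. If $\rho_p>1$ for some $p<1$ and $d$ is large, then almost surely any consensus state holds fewer than $d^p$ of the $d$ assets, whatever the objective function (Theorem \ref{T4}).

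Some of our ideas have precedents. Lyapunov exponents were used to describe the stability of particle swarm optimization in \cite{E-J-H}. An alternative between consensus and global optimization, for a scheme that follows the best agent, appears in \cite{B-H-W}. That weak mixing of multiplicative processes raises their growth rate is familiar from directed polymers and models of wealth \cite{B-M,D-S}. The new points are the control of the nonlinear projection near an arbitrary convex boundary, and the relation between the constraints and the critical moment.

Section \ref{sec:2} recalls the algorithm and defines $\Lambda$. In Section \ref{sec:3}, we prove the consensus criterion and estimate $\Lambda$. Section \ref{sec:4} treats portfolio selection.

\vspace{.3cm}
\noindent Notation: We write $[N]:=\{1,\dots,N\}$ and $\one:=(1,\dots,1)$. The standard basis of $\bbr^d$ is $(e_l)$, and $\odot$ is the Hadamard product. We set $\|x\|_p:=(\sum_l|x^l|^p)^{1/p}$, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The projection onto a closed convex set $K$ is $\bbp_K$, and $\ri K$, $\partial K$ are its relative interior and relative boundary. Positive constants $c,C$ may change from line to line.

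\section{The projected CBO algorithm and its Lyapunov exponent}\label{sec:2}
Let $\cS\subset\bbr^d$ be a compact convex set with at least two points, and let $L:\cS\to\bbr$ have Lipschitz constant $C_L$ and minimum $L^*$. The algorithm of \cite{B-H-K} can be written as
\begin{equation}\label{CBO}
\begin{cases}
\displaystyle \hat\bbw^i_{n+1}=\bar\bbw_n+\xi_n\odot(\bbw_n^i-\bar\bbw_n),\qquad \bbw^i_{n+1}=\bbp_\cS[\hat\bbw^i_{n+1}],\qquad n\ge0,~i\in[N],\vspace{.2cm}\\
\displaystyle \bar\bbw_n=\sum_{i=1}^N\omega_n^i\bbw_n^i,\qquad \omega_n^i=\frac{e^{-\beta L(\bbw_n^i)}}{\sum_{j}e^{-\beta L(\bbw_n^j)}}.
\end{cases}
\end{equation}
Here $\xi_n^l=a+s\eta_n^l$ with $a:=1-\lambda h$ and $s:=\sigma\sqrt h$, and the $\eta_n^l$ are independent standard normal variables. We assume $\lambda,\sigma,h>0$, $0\le\beta<\infty$ and $N\ge2$. We set
\[ D_n:=\max_{i,j}\|\bbw_n^i-\bbw_n^j\|,\qquad \cF_n:=\sigma(\xi_0,\dots,\xi_{n-1}), \]
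and \emph{consensus} means $D_n\to0$. The initial points in $\cS$ are arbitrary, subject only to $D_0>0$. Random initial data independent of the noise are covered by conditioning. With $b:=\beta C_L$, the weights satisfy
\begin{equation}\label{weights}
e^{-bD_n}\le N\omega_n^i\le e^{bD_n},\qquad \omega_n^i\ge\omega_*:=N^{-1}e^{-b\diam\cS}.
\end{equation}

Let $V:=\operatorname{span}(\cS-\cS)$, let $P$ be the orthogonal projection onto $V$, and let $Q:=I-P$. We call $V$ \emph{connected} if the graph on $[d]$ with edges $\{l,m\}$, $P_{lm}\ne0$, is connected. This says that the equality constraints do not split into systems on disjoint groups of coordinates. In this case $P_{ll}=\sum_mP_{lm}^2>0$ for all $l$. The budget constraint $\sum_lw^l=1$ gives $P=I-\one\one^\top/d$, which is connected.

For $\zeta\in\bbr^d$, define linear maps of $V$ by
\[ A(\zeta)x:=P(\zeta\odot x),\qquad A_n:=A(\xi_n),\qquad A_{k,n}:=A_{n-1}\cdots A_k,\qquad A_{k,k}:=I. \]
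The polynomial $\det A(\zeta)$ equals one at $\zeta=\one$, so $A_n$ is a.s. invertible. The projection onto $\cS$ factors through the projection onto its affine hull. Hence
\begin{equation}\label{split}
\bbw_{n+1}^i=\bbp_\cS[z_n^i]=:z_n^i+\nu_n^i,\qquad z_n^i:=\bar\bbw_n+A_n(\bbw_n^i-\bar\bbw_n).
\end{equation}
The vector $\nu_n^i\in V$ is the correction caused by the inequality constraints. It vanishes unless $\bbw^i_{n+1}\in\partial\cS$, and it is an inward normal:
\begin{equation}\label{normal}
\nu_n^i\cdot(y-\bbw_{n+1}^i)\ge0\qquad\mbox{for all }y\in\cS.
\end{equation}
We set $\nu_n:=\sum_i\|\nu_n^i\|$. By the Furstenberg--Kesten theorem \cite{F-K},
\[ \Lambda=\Lambda(V):=\inf_{n\ge1}\frac1n\bbe\log\|A_{0,n}\|=\lim_{n\to\infty}\frac1n\log\|A_{0,n}\|\quad\mbox{a.s.}, \]
and the infimum is also a limit. We have $\Lambda>-\infty$, because for a unit vector $x\in V$ the variable $x\cdot A_0x$ is Gaussian with standard deviation at least $s/\sqrt d$. Note that $\Lambda$ depends only on $V$, $a$ and $s$.

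We will use two elementary facts. First, let $F$ be a polynomial in $k$ independent copies of $\xi$ that is affine in each of them, and let $f\ne0$ be any of its coefficients. Then
\begin{equation}\label{neg}
\bbe|F|^{-1/2}\le C^k|f|^{-1/2},\qquad C=C(a,s).
\end{equation}
Indeed, a variable $G\sim\mathcal N(\mu,v^2)$ satisfies $\Pr(|G|\le t)\le Ct/\max(|\mu|,v)$. This gives $\bbe|f_1\xi+f_0|^{-1/2}\le C\max(|f_0|,|f_1|)^{-1/2}$, and we integrate one variable at a time.

Second, let $Y_n\ge0$ be $\cF_{n+T}$-measurable for a fixed $T$, and let $\bar Y_n:=\bbe[Y_n|\cF_n]$. The strong law for square integrable martingales, applied to each residue class modulo $T$, gives a.s.
\begin{equation}\label{lln}
\sum_{n<J}(Y_n-\bar Y_n)=\begin{cases}o(J)&\mbox{if }\sup_n\bbe Y_n^2<\infty,\\ O(1)+o\big(\sum_{n<J}\bar Y_n\big)&\mbox{if the $Y_n$ are uniformly bounded}.\end{cases}
\end{equation}

\section{Consensus threshold on a convex domain}\label{sec:3}
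The scheme commutes with translations. In this section, we may therefore assume that $\cS\subset V$ and that $\cS$ contains the ball of $V$ with center $0$ and some radius $r>0$. We begin with a property of the projection. Recall that the lineality space of a closed convex set $K$ is the largest subspace $W$ with $K+W=K$.

\begin{lemma}\label{L1}
Let $K\subset V$ be closed and convex, with nonempty interior in $V$ and lineality space $W$. Suppose that $z^1,\dots,z^N\in V$ have a convex combination $\bar z=\sum_i\omega^iz^i\in K$ with all $\omega^i>0$. If the points $\bbp_K[z^i]$ differ from each other by elements of $W$, then $\bbp_K[z^i]=z^i$ for all $i$.
\end{lemma}
\begin{proof}
Let $y^i:=\bbp_K[z^i]$ and $\nu^i:=y^i-z^i$, with weighted averages $\bar y$ and $\bar\nu$. Each $\nu^i$ is an inward normal at $y^i$, and so is orthogonal to $W$. Hence $\nu^i\cdot(y-\bar y)\ge0$ for all $y\in K$. Taking $y=\bar z=\bar y-\bar\nu$ and averaging, we get $\bar\nu=0$. A positive combination of the nonnegative functions $y\mapsto\nu^i\cdot(y-\bar y)$ therefore vanishes on $K$, so each of them does. Since $K$ has interior points, $\nu^i=0$.
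\end{proof}

Taking $K=\cS$ and using the invertibility of $A_n$, we see that a.s. $D_n>0$ for every $n$. Next, we study the linear dynamics. The rate in (ii) is an instance of the theory in \cite{F-Ki}, and the first assertion of (iii) is close to a lemma in \cite{B-P}. We give direct proofs.

\begin{lemma}\label{L2}
Let $V$ be connected.
\begin{enumerate}
\item[(i)] For all nonzero $x,y\in V$ and $t>0$, one has $\Pr(|y\cdot A_{0,d}x|\le t\|x\|\|y\|)\le C\sqrt t$.
\item[(ii)] For each nonzero $x\in V$, a.s. $\frac1n\log\|A_{0,n}x\|\to\Lambda$, and the vectors $A_{0,n}x$, $n\ge0$, span $V$.
\item[(iii)] If $\Lambda\ge0$, then $\sum_n\|A_{0,n}x\|=\infty$ a.s. for each nonzero $x\in V$. Moreover, there are $T,M\ge1$ such that
\[ \bbe\Big[\|A_{0,T}x\|\,;~\max_{n<T}\|\xi_n\|_\infty\le M\Big]\ge3\|x\|\qquad\mbox{for all }x\in V. \]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomial $y\cdot A_{0,d}x$ is affine in each $\xi_n^l$. The coefficient of $\xi_0^{l_1}\cdots\xi_{d-1}^{l_d}$ is $y^{l_d}P_{l_dl_{d-1}}\cdots P_{l_2l_1}x^{l_1}$. As the graph is connected and $P_{ll}>0$, one of these coefficients has modulus at least $c\|x\|\|y\|$. Now we use \eqref{neg} and Markov's inequality.

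(ii) Taking for $y$ a top right singular vector of $A_{d,n}$, we obtain
\begin{equation}\label{align}
\Pr\big(\|A_{0,n}x\|\le t\|A_{d,n}\|\|x\|~\big|~A_{d,n}\big)\le C\sqrt t,\qquad n\ge d.
\end{equation}
The rate follows from the Borel--Cantelli lemma with $t=n^{-4}$. If the vectors up to time $n$ span a proper subspace, we apply (i) conditionally on $\cF_n$, with $y$ orthogonal to that subspace. It shows that $A_{0,n+d}x$ a.s. lies outside it.

(iii) Let $H_k:=\sum_{n\ge k}\|A_{k,n}\|$ and $|v|_k:=\sum_{n\ge k}\|A_{k,n}v\|$. By invertibility, $\{H_0<\infty\}$ agrees a.s. with a tail event. Suppose that it has probability one. Then
\[ |A_kv|_{k+1}=|v|_k-\|v\|\le(1-H_k^{-1})|v|_k,\qquad\mbox{so}\qquad \|A_{0,n}\|\le H_0\exp\Big(-\sum_{k<n}H_k^{-1}\Big). \]
The ergodic theorem gives $\Lambda\le-\bbe H_0^{-1}<0$, a contradiction. Hence the subspace $\{v:|v|_d<\infty\}$ is a.s. proper. It is independent of $A_{0,d}$, so by (i) it a.s. does not contain $A_{0,d}x$. This is the first assertion.

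For the second, we replace every multiplier by $(1+\varepsilon)$ times itself. This multiplies $A_{0,n}$ by $(1+\varepsilon)^n$, and the new law has relative entropy at most $Cnd\varepsilon^2$ with respect to the old one. By a change of measure and Jensen's inequality,
\[ \log\bbe\|A_{0,n}\|\ge n\big(\Lambda+\log(1+\varepsilon)-Cd\varepsilon^2\big). \]
With $\varepsilon$ small, this shows $\bbe\|A_{0,n}\|\to\infty$. By \eqref{align}, we have $\bbe\|A_{0,T}x\|\ge c\|x\|\,\bbe\|A_{d,T}\|\ge4\|x\|$ for large $T$. Finally, we choose $M$ so that the excluded event contributes at most one to $\bbe\|A_{0,T}\|$.
\end{proof}

The linear dynamics describes the swarm only while it is far from $\partial\cS$ compared with its own size. We say that a configuration $X\in K^N$ with diameter $D(X)>0$ is \emph{$c$-deep} in $K$ if $K$ contains the ball of $V$ with radius $cD(X)$ about the arithmetic mean of $X$. The next lemma is uniform over all positions and all scales, and it needs no regularity of $\partial\cS$.

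\begin{lemma}\label{L3}
Let $V$ be connected. There are $T_0$ and $c_0>0$ such that, from any initial data with $D_0>0$, the solution to \eqref{CBO} is $c_0$-deep in $\cS$ at some time $n\le T_0$ with probability at least $c_0$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of pairs $(K,X)$, where $K\subset V$ is closed and convex with nonempty interior, and $X=(x^i)\in K^N$ has positive diameter. We use Painlev\'e--Kuratowski convergence of sets, which is metrizable, and the following standard facts about nonempty closed convex sets \cite[Chapter 4]{R-W}. Convergence $K_j\to K$ is equivalent to locally uniform convergence of the projections. It implies that each compact subset of the interior of $K$ lies in $K_j$ for large $j$. The sets containing $0$ form a compact family. If $0\in K$, then $K/\varepsilon$ converges as $\varepsilon\downarrow0$ to the tangent cone of $K$ at $0$.

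Let $\Omega_*$ be the compact set of probability vectors with all entries at least $\omega_*$. The one-step map
\[ \Phi_K(X,\omega,\zeta):=\big(\bbp_K[\bar x+A(\zeta)(x^i-\bar x)]\big)_{i\in[N]},\qquad \bar x:=\sum_i\omega^ix^i, \]
is continuous in $(K,X,\omega,\zeta)$. If $A(\zeta)$ is invertible, its value has positive diameter by Lemma \ref{L1}.

Call a pair \emph{good} if it has an open neighborhood $U$ and constants $T,c>0$ with the following property. For every $(K',X_0)\in U$ and every Borel rule $\omega(\cdot)$ with values in $\Omega_*$, the chain $X_{n+1}=\Phi_{K'}(X_n,\omega(X_n),\xi_n)$ is $c$-deep in $K'$ at some time $n\le T$ with probability at least $c$. Call the other pairs \emph{bad}. The bad pairs form a closed subset of $\mathcal X$ that is invariant under translations and dilations. Every pair with $K=V$ is good.

\smallskip
\noindent$\bullet$ Step A: \emph{if $(K,X)$ is bad, there is $\omega\in\Omega_*$ such that $(K,\Phi_K(X,\omega,\zeta))$ is bad whenever $A(\zeta)$ is invertible.} Otherwise, for each $\omega$ some $\zeta$ leads to a good pair. By continuity, some neighborhoods of $(K,X)$, $\omega$ and $\zeta$ are mapped into the set $U$ of that good pair. Finitely many of the neighborhoods of the $\omega$'s cover $\Omega_*$, and $\xi_0$ falls in any nonempty open set with positive probability. The Markov property then shows that $(K,X)$ is good.

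\smallskip
\noindent$\bullet$ Step B: \emph{there are no bad pairs.} Suppose that there are. Call a bad pair \emph{maximal} if the lineality space of its set has the largest dimension among bad pairs. Let $(K,X)$ be maximal, with lineality space $W$. Take $\omega$ from Step A, translate so that $\bar x=0$, and let $\mathcal T$ be the tangent cone of $K$ at $0$. Let $A(\zeta)$ be invertible. We apply Step A with $\varepsilon\zeta$, dilate by $1/\varepsilon$ and let $\varepsilon\downarrow0$. The limit is
\begin{equation}\label{blow}
\Big(\mathcal T,\ \big(\bbp_{\mathcal T}[A(\zeta)x^i]\big)_{i\in[N]}\Big).
\end{equation}
Since $\sum_i\omega^iA(\zeta)x^i=0$, Lemma \ref{L1} shows that this pair belongs to $\mathcal X$. Hence it is bad.

The lineality space of $\mathcal T$ contains $W$, and so equals $W$ by maximality. It also contains each $x^i$, because $x^i\in\mathcal T$ and $-\omega^ix^i=\sum_{j\ne i}\omega^jx^j\in\mathcal T$. We have shown that in every maximal pair, the differences of the particles lie in the lineality space.

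This conclusion applies to the maximal pair \eqref{blow}, so Lemma \ref{L1} gives $\bbp_{\mathcal T}[A(\zeta)x^i]=A(\zeta)x^i$. Thus \eqref{blow} is a maximal pair with the same $W$ and with differences $A(\zeta)(x^i-x^j)$. By iteration, a.s. $A_{0,n}(x^i-x^j)\in W$ for all $n$. Lemma \ref{L2}(ii) yields $W=V$. Then $K=V$, and $(K,X)$ is good, a contradiction.

\smallskip
\noindent$\bullet$ Step C. Let $X\in\cS^N$ have mean $m$ and diameter $D>0$, and consider the pair $((\cS-m)/D,(X-m)/D)$. Its configuration has mean zero and diameter one. Its set contains $(\cS-m)/\diam\cS$, and hence a ball of radius $r/\diam\cS$ with center in the unit ball. All these pairs therefore lie in one compact subset of $\mathcal X$. A finite cover by the neighborhoods $U$ gives $T_0$ and $c_0$.
\end{proof}

With common noise, the prediction step preserves the weighted average exactly, while the correction step moves it inward. The next lemma uses this observation twice.

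\begin{lemma}\label{L4}
Whenever $D_{n+1}\le r/2$, one has
\begin{equation}\label{drift}
r\omega_*\nu_n\le\|\bar\bbw_n\|^2-\|\bar\bbw_{n+1}\|^2+C(D_n^2+D_{n+1}^2).
\end{equation}
If $V$ is connected, then a.s. on the event $\{\sum_nD_n<\infty\}$, the particles converge to a common point $\bbw_\infty\in\ri\cS$, and $\nu_n=0$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\delta_n:=b(D_n+D_{n+1})$. By \eqref{weights}, we have $e^{-\delta_n}\le\omega_{n+1}^i/\omega_n^i\le e^{\delta_n}$. Together with \eqref{split}, this gives
\begin{equation}\label{mean}
y_n:=\sum_i\omega_n^i\bbw_{n+1}^i=\bar\bbw_n+\sum_i\omega_n^i\nu_n^i,\qquad \|\bar\bbw_{n+1}-y_n\|\le(e^{\delta_n}-1)D_{n+1}.
\end{equation}
The last term is at most $C(D_n^2+D_{n+1}^2)$. From \eqref{normal} we get $\nu_n^i\cdot\bbw_{n+1}^i\le-r\|\nu_n^i\|$. If $D_{n+1}\le r/2$, it follows that $\nu_n^i\cdot y_n\le-\frac r2\|\nu_n^i\|$, and so
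\[ \|\bar\bbw_n\|^2\ge\|y_n\|^2-2\sum_i\omega_n^i\,\nu_n^i\cdot y_n\ge\|y_n\|^2+r\omega_*\nu_n. \]
This proves \eqref{drift}.

Now let $\sum_nD_n<\infty$. Then $\sum_n\nu_n<\infty$ by \eqref{drift}. By \eqref{mean}, $\bar\bbw_n$ and all particles converge to some $\bbw_\infty$. Suppose that $\bbw_\infty\in\partial\cS$, and let $\mathcal N\subset V$ be the nonempty compact set of inward unit normals at $\bbw_\infty$. Each $\nu\in\mathcal N$ satisfies $\nu\cdot\bbw_\infty\le-r$. Hence the point $f$ of least norm in the convex hull of $\mathcal N$ is nonzero, and $f\cdot\nu\ge\|f\|^2$ on $\mathcal N$. The affine function $\ell(y):=f\cdot(y-\bbw_\infty)$ is nonnegative on $\cS$.

By \eqref{normal}, every limit of directions of nonzero vectors $\nu_n^i$, as $n\to\infty$, belongs to $\mathcal N$. So $f\cdot\nu_n^i\ge\frac12\|f\|^2\|\nu_n^i\|$ for large $n$. For these $n$,
\[ \ell(\bar\bbw_{n+1})=\sum_i\omega_{n+1}^i\ell(\bbw^i_{n+1})\ge e^{-\delta_n}\ell(y_n)\ge e^{-\delta_n}\Big(\ell(\bar\bbw_n)+\tfrac12\omega_*\|f\|^2\nu_n\Big). \]
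Since $\sum_n\delta_n<\infty$ and $\ell(\bar\bbw_n)\to0$, there must be $k$ such that $\ell(\bar\bbw_n)=\nu_n=0$ for all $n\ge k$. Then $\ell$ vanishes at every particle from time $k$ on, and
\[ f\cdot A_{k,n}(\bbw_k^i-\bbw_k^j)=0\qquad\mbox{for all }n\ge k\mbox{ and }i,j\in[N]. \]
As $D_k>0$, this has probability zero by the spanning property in Lemma \ref{L2}(ii), applied conditionally on $\cF_k$ for each $k$. Hence $\bbw_\infty\in\ri\cS$, which also implies $\nu_n=0$ for large $n$.
\end{proof}

We can now prove the consensus criterion.

\begin{theorem}[Sharp threshold for consensus]\label{T1}
Suppose that $V$ is connected, and let $\{\bbw_n^i\}$ solve \eqref{CBO}.
\begin{enumerate}
\item[(i)] If $\Lambda<0$, then a.s. the particles converge to a common point $\bbw_\infty\in\ri\cS$, the inequality constraints act only finitely many times, and
\[ \lim_{n\to\infty}\frac1n\log D_n=\Lambda. \]
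\item[(ii)] If $\Lambda\ge0$, then a.s. $\limsup_nD_n>0$, and the particles visit every nonempty relatively open subset of $\cS$ infinitely often. In particular,
\[ \lim_{n\to\infty}\ \min_{k\le n,\ i\in[N]}L(\bbw_k^i)=L^*\quad\mbox{a.s.} \]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that the configuration is $c_0$-deep at time $n$. The point $\bar\bbw_n$ is a convex combination of the arithmetic mean, with weight $N\omega_*$, and a point of $\cS$. So $\cS$ contains the ball of radius $c_1D_n$ about $\bar\bbw_n$, where $c_1:=N\omega_*c_0$. Consider the event
\[ \sum_{k>n}\|A_{n,k}\|\le c_1. \]
It is independent of $\cF_n$. The sum is at most $\|\xi_n\|_\infty H_{n+1}$, where $H_{n+1}$ is a.s. finite and independent of $\xi_n$. Thus the event has a probability $c_2>0$. On it, induction on $k\ge n$ gives
\[ \|z_k^i-\bar\bbw_n\|\le D_n\sum_{j=n+1}^{k+1}\|A_{n,j}\|\le c_1D_n,\qquad \nu_k=0,\qquad D_{k+1}\le\|A_{n,k+1}\|D_n. \]
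In particular, $\sum_kD_k<\infty$. By Lemma \ref{L3} and the strong Markov property,
\[ \Pr\Big(\sum_kD_k<\infty~\Big|~\cF_n\Big)\ge c_0c_2\qquad\mbox{for every }n. \]
L\'evy's zero-one law gives $\sum_kD_k<\infty$ a.s., and Lemma \ref{L4} applies. Finally, for some $k$ we have $\bbw_n^i-\bbw_n^j=A_{k,n}(\bbw_k^i-\bbw_k^j)$ for all $n\ge k$, so the rate follows from Lemma \ref{L2}(ii).

\smallskip
(ii) By Lemma \ref{L4} and the first assertion of Lemma \ref{L2}(iii), we have $\Sigma_J:=\sum_{n<J}D_n\to\infty$ a.s. It remains to exclude a slow consensus. Take $T,M$ from Lemma \ref{L2}(iii), and let $x_n$ be an $\cF_n$-measurable difference of two particles with $\|x_n\|=D_n$. Set
\[ Y_n:=\|A_{n,n+T}x_n\|\quad\mbox{if }\max_{n\le k<n+T}\|\xi_k\|_\infty\le M,\qquad Y_n:=0\quad\mbox{otherwise}. \]
These variables are uniformly bounded, and $\bbe[Y_n|\cF_n]\ge3D_n$. Iterating \eqref{split} gives $Y_n\le D_{n+T}+M^T\sum_{k=n}^{n+T-1}\nu_k$. We sum over $n<J$ and use \eqref{lln} to obtain
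\[ (2-o(1))\,\Sigma_J\le TM^T\sum_{k<J+T}\nu_k\quad\mbox{a.s.} \]
On $\{D_n\to0\}$, however, \eqref{drift} shows that the right side is $o(\Sigma_J)$. Hence $\Pr(D_n\to0)=0$.

Let $U\subset\cS$ be nonempty and relatively open. We claim that from any configuration of positive diameter, some finite sequence of multipliers brings a particle into $U$. By Lemma \ref{L3}, we may assume $\bar\bbw\in\ri\cS$. Choose a particle $i$ whose deviation $x$ from the arithmetic mean is nonzero. By Lemma \ref{L2}(i) with $y=Pe_l$, there are $\zeta_0,\dots,\zeta_{d-1}$ such that $v:=A(\zeta_{d-1})\cdots A(\zeta_0)x$ has no zero coordinate. We use the multipliers $\varepsilon\zeta_0,\zeta_1,\dots,\zeta_{d-1}$. For small $\varepsilon$, the particles stay in $\ri\cS$, and by \eqref{weights} they end with $\bbw^i-\bar\bbw=\varepsilon v+O(\varepsilon^2)$. This vector has no zero coordinate, so one more step can send particle $i$ to any point of $U$. This proves the claim.

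By continuity of the scheme and compactness of $\{X\in\cS^N:D(X)\ge1/j\}$, the conditional probability of visiting $U$ after time $n$ is at least some $c(j,U)>0$ whenever $D_n\ge1/j$. Since $\limsup_nD_n>0$, L\'evy's zero-one law shows that a.s. $U$ is visited after every given time. We conclude by letting $U$ range over a countable base.
\end{proof}

Our second result computes $\Lambda$ in high dimension. The critical moment is the value of $p$ at which the $\ell_p$-norms of the columns of $Q$ pass from large to small.

\begin{theorem}[Estimate of the Lyapunov exponent]\label{T2}
Fix $a$ and $s$.
\begin{enumerate}
\item[(i)] For every $V$ and $1\le p\le2$, one has $\Lambda(V)\le\log\big(\rho_p+s\max_m\|Qe_m\|_p\big)$.
\item[(ii)] Let $0<p\le2$, and let $V_d\subset\bbr^d$ be subspaces such that, as $d\to\infty$,
\[ \max_lQ_{ll}\to0\qquad\mbox{and}\qquad\min_m\|Qe_m\|_p\to\infty. \]
Then $\liminf_{d\to\infty}\Lambda(V_d)\ge\log\rho_p$.
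\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $x\in V$ we have $A_0x=\xi_0\odot x-sQ(\eta_0\odot x)$, and
\[ \bbe\|Q(\eta_0\odot x)\|_p^p\le\sum_l\Big(\sum_mQ_{lm}^2(x^m)^2\Big)^{p/2}\le\sum_m\|Qe_m\|_p^p\,|x^m|^p. \]
By Minkowski's inequality, $(\bbe\|A_0x\|_p^p)^{1/p}\le(\rho_p+s\max_m\|Qe_m\|_p)\|x\|_p$. We iterate and use Jensen's inequality.

\smallskip
(ii) Fix $T\ge1$. We will show that for all large $d$ and all $x\in V_d$ with $\|x\|_p=1$,
\begin{equation}\label{block}
\bbe\log\|A_{0,T+2}x\|_p\ge T\log\rho_p-C,
\end{equation}
where $C$ is independent of $T$ and $d$. Iteration over blocks then gives $(T+2)\Lambda(V_d)\ge T\log\rho_p-C$, and the result follows by letting $d\to\infty$ and then $T\to\infty$.

\smallskip
\noindent$\bullet$ Step A (Cancellations cost only a constant). Let $G$ be a Gaussian vector, with arbitrary mean and correlations, whose standard deviations form a nonzero vector $u$. With $\pi_l:=(u^l)^p/\|u\|_p^p$, the concavity of the logarithm gives
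\begin{equation}\label{gauss}
\bbe\log\|G\|_p\ge\log\|u\|_p+\sum_{l:\,u^l>0}\pi_l\,\bbe\log|G^l/u^l|\ge\log\|u\|_p+\bbe\log|\eta|.
\end{equation}
Here we used that $|\mu+\eta|$ stochastically dominates $|\eta|$ for every $\mu$. Consider the $d\times d$ matrix
\[ B:=P\diag(\xi_{T+1})P\cdots P\diag(\xi_2)P,\qquad\mbox{so that}\qquad A_{0,T+2}x=B(\xi_1\odot A_0x). \]
Given $B$ and $\xi_0$, the $l$-th coordinate of this vector is Gaussian with standard deviation at least $s|B_{ll}(A_0x)^l|$. Given $B$, the variable $B_{ll}(A_0x)^l$ is Gaussian with standard deviation $s|B_{ll}|v^l$, where $v^l:=(\sum_mP_{lm}^2(x^m)^2)^{1/2}$. Two applications of \eqref{gauss} yield
\begin{equation}\label{diag}
\bbe\log\|A_{0,T+2}x\|_p\ge\frac1p\,\bbe\log\sum_l|B_{ll}v^l|^p-C.
\end{equation}

\noindent$\bullet$ Step B (The projection spreads every vector). Let $q:=\max_lQ_{ll}$, and define $\varepsilon$ by $\varepsilon^{-p}:=\min_m\sum_{l\ne m}|Q_{lm}|^p$. Both $q$ and $\varepsilon$ tend to zero. If $\|x\|_\infty\le\varepsilon$, set $u^l:=(1-q)|x^l|$. Otherwise, choose $m$ with $|x^m|>\varepsilon$, and set $u^m:=0$ and $u^l:=\varepsilon|Q_{lm}|$ for $l\ne m$. In both cases, for large $d$,
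\[ 0\le u^l\le v^l,\qquad\|u\|_p\ge\tfrac12,\qquad\pi_l:=(u^l)^p/\|u\|_p^p\le\varepsilon^p. \]
Hence the sum in \eqref{diag} is at least $2^{-p}Z$, where $Z:=\sum_l\pi_l|B_{ll}|^p$.

\smallskip
\noindent$\bullet$ Step C (Averaging over coordinates). The variables $R^l:=\xi_2^l\cdots\xi_{T+1}^l$ are independent, and $\bbe|R^l|^p=\rho_p^{pT}$. We have $\|Pe_l-e_l\|\le\sqrt q$, and $\bbe\|P(\xi_n\odot y)\|^2\le\rho_2^2\|y\|^2$ for every $y\in\bbr^d$. Removing the $T+1$ projections from $Be_l$ one at a time, from right to left, we get
\[ \big(\bbe\|Be_l-R^le_l\|^2\big)^{1/2}\le(T+1)\rho_2^T\sqrt q. \]
Therefore $\max_l\bbe\big||B_{ll}|^p-|R^l|^p\big|\to0$. The variance of $\sum_l\pi_l|R^l|^p$ is at most $\varepsilon^p\rho_{2p}^{2pT}$. So $Z\to\rho_p^{pT}$ in probability, uniformly in $x$.

As a polynomial in $\xi_2^l,\dots,\xi_{T+1}^l$, with the other multipliers fixed, $B_{ll}$ has top coefficient $P_{ll}^{T+1}$. By Jensen's inequality and \eqref{neg},
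\[ \bbe Z^{-1/(2p)}\le\sum_l\pi_l\,\bbe|B_{ll}|^{-1/2}\le C^T(1-q)^{-(T+1)/2}. \]
The negative part of $\log Z$ is thus uniformly integrable, and $\bbe\log Z\ge pT\log\rho_p-o(1)$ uniformly in $x$. With \eqref{diag}, this proves \eqref{block}.
\end{proof}

\begin{remark}
1. We compare Theorem \ref{T1} with the results of \cite{B-H-K}.
\begin{itemize}
\item The sufficient condition \eqref{ms} is replaced by a necessary and sufficient one, and the mean-square bound by the exact almost sure rate.
\item We require Gaussian noise, a compact set and a connected $V$, which \cite{B-H-K} does not. In particular, full-dimensional sets with $d\ge2$ are not covered. On a box, the projection acts on each coordinate separately, and $\rho_0<1$ suffices for consensus.
\item We give no bound on $L(\bbw_\infty)-L^*$ in case (i), and no rate in case (ii).
\end{itemize}

\noindent2. Just below the threshold, one has both consensus and a reliable search, even for $N=2$. If $(a,s)$ gives $\Lambda=0$, then $(ta,ts)$ gives $\Lambda=\log t<0$ for $0<t<1$. The law of finitely many multipliers is continuous in $t$ in total variation. Hence, by Theorem \ref{T1}(ii), for each $\varepsilon>0$ the probability of sampling a value below $L^*+\varepsilon$ tends to one as $t\uparrow1$.
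\end{remark}

\section{Financial Application}\label{sec:4}
\subsection{Thresholds for the Markowitz problem}
Consider $d$ assets with mean excess returns $\boldsymbol\mu$ and a positive definite covariance matrix $\mathbf\Sigma$. As in \cite{B-H-K}, the mean-variance problem \cite{M} leads to the negative Sharpe ratio on the simplex of long-only portfolios:
\[ L(\bbw)=-\frac{\bbw^\top\boldsymbol\mu}{\sqrt{\bbw^\top\mathbf\Sigma\bbw}},\qquad \Delta_d:=\Big\{\bbw\in\bbr^d:\ \sum_lw^l=1,\ w^l\ge0\Big\}. \]
This function is Lipschitz on $\Delta_d$. An investor may also require the exposures to $k$ factors, with loadings $g_1,\dots,g_k\in\bbr^d$, to match those of the equally weighted portfolio. The feasible set is then
\[ \Delta_{d,k}:=\{\bbw\in\Delta_d:\ g_j\cdot(\bbw-\one/d)=0,\ j\in[k]\}. \]
To model generic loadings, we draw the $g_j$ as independent standard Gaussian vectors, independently of the algorithm.

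\begin{theorem}[Thresholds in a large market]\label{T3}
Fix $\lambda,\sigma,h>0$.
\begin{enumerate}
\item[(i)] For $\Delta_d$, and for every compact convex set with the same affine hull, $\Lambda\to\log\rho_1$ as $d\to\infty$.
\item[(ii)] Let $k=\lfloor d^\theta\rfloor$ with $0<\theta<1$. For $\Delta_{d,k}$, the space $V$ is a.s. connected when $d$ is large, and $\Lambda\to\log\rho_{2/(2-\theta)}$ in probability.
\item[(iii)] If $\sigma^2+\lambda^2h\le2\lambda$, consensus holds a.s. on every compact convex set. If $\sigma^2+\lambda^2h>2\lambda$, there is a polytope of portfolios on which consensus fails a.s., for every Lipschitz $L$, every $N\ge2$, every $\beta<\infty$ and all initial data with $D_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $Q=\one\one^\top/d$, so $\|Qe_m\|_p=d^{1/p-1}$. We apply Theorem \ref{T2}(i) with $p\downarrow1$ and Theorem \ref{T2}(ii) with $p\uparrow1$.

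(ii) We have $Q=\one\one^\top/d+Q'$, where $Q'$ projects onto a uniformly distributed $k$-dimensional subspace of $\one^\perp$. Fix $m$ and let $u:=e_m-\one/d$. By rotational invariance,
\[ Qe_m=\one/d+tu+\sqrt{t(1-t)}\,\|u\|\,y, \]
where $t$ has the law $\mathrm{Beta}(\frac k2,\frac{d-1-k}2)$, and $y$ is an independent uniform unit vector in $\{\one,e_m\}^\perp$. In particular, $Q_{lm}\ne0$ a.s. for $l\ne m$, so $V$ is connected.

By the standard concentration bounds for $\chi^2$ variables and for the sphere, we have $\frac k{2d}\le t\le\frac{2k}d$ and $\|y\|_1\ge c\sqrt d$ outside an event of probability $Ce^{-ck}$. A union bound shows that, with probability tending to one, for all $m$,
\[ \|Qe_m\|_2^2=Q_{mm}\le3k/d,\qquad\|Qe_m\|_1\ge c\sqrt k-3. \]
For $1\le p\le2$, H\"older's inequality gives $d^{1/p-1}\|\cdot\|_1\le\|\cdot\|_p\le d^{1/p-1/2}\|\cdot\|_2$. Hence $\|Qe_m\|_p$ lies between two constant multiples of $d^{1/p-1+\theta/2}$. The exponent changes sign at $p=2/(2-\theta)$, and Theorem \ref{T2} applies on both sides.

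(iii) Let $\rho_2\le1$. As in \cite{B-H-K}, we have $\|\bbw_{n+1}^i-\bbw_{n+1}^j\|\le\|\xi_n\odot(\bbw_n^i-\bbw_n^j)\|$. So $\|\bbw_n^i-\bbw_n^j\|^2$ is a nonnegative supermartingale and converges a.s. The limit is zero, since $\|\xi_n\|_\infty\le\frac12$ infinitely often. If $\rho_2>1$, choose $\theta<1$ with $\rho_{2/(2-\theta)}>1$. By (ii), some $\Delta_{d,k}$ has a connected $V$ and $\Lambda>0$, and we apply Theorem \ref{T1}(ii).
\end{proof}

For example, when $\lambda h=1$, the critical value of $\sigma^2h$ is $2e^{\gamma}\approx3.56$ on $\bbr^d$, where $\gamma$ is Euler's constant. It tends to $\pi/2$ on a large simplex, and its infimum over convex sets is $1$. Position limits and other inequality constraints do not move the threshold, as long as they leave the affine hull unchanged.

The experiment in \cite{B-H-K} uses $d=6$, $\lambda=0.5$, $\sigma=1$ and $h=0.01$, which lies just outside \eqref{ms}. It is covered by Theorem \ref{T1}(i), because on the simplex
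\[ \bbe\|A_0x\|^2=\big(a^2+s^2(1-1/d)\big)\|x\|^2, \]
and the factor is less than $0.9984$ for these values. The theorem also shows that the limit portfolio a.s. holds every asset. If each optimal portfolio leaves out some asset, the limit is therefore a.s. not exactly optimal.

\subsection{Loss of diversification for arbitrary weights}
In practice, $\beta$ is often increased during the run, or $\bar\bbw_n$ is taken to be the best particle. Theorem \ref{T1} does not extend to such rules. If $\bar\bbw_n$ is a vertex of $\Delta_d$ and all $\xi_n^l$ are negative, every particle is projected onto that vertex. Our last result shows that above the threshold, a change of rule can restore convergence only at concentrated portfolios.

\begin{theorem}[Sparsity of consensus states]\label{T4}
Suppose that $\rho_p>1$ for some $0<p<1$. There is $d_0=d_0(a,s,p)$ such that the following holds for all $d\ge d_0$ and $N\ge2$. Run \eqref{CBO} on $\Delta_d$ with $D_0>0$, taking for $\bar\bbw_n$ any $\cF_n$-measurable convex combination of the particles. Then, a.s., if the particles converge to a common limit, this limit has fewer than $d^p$ nonzero coordinates.
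\end{theorem}
\begin{proof}
All constants in this proof depend only on $a,s,p$. Fix $I\subset[d]$ with $|I|\ge d^p$, and let $E$ be the event that the particles converge to a common limit $\bbw_\infty$ with support $I$. It suffices to show that $\Pr(E)=0$.

The projection of $z$ onto $\Delta_d$ has coordinates $(z^l-\tau(z))_+$, where the number $\tau(z)$ makes their sum equal to one. We consider the following vectors in $\bbr^N$ modulo constant vectors, with the norm $|v|:=\max_iv^i-\min_iv^i$:
\[ v_n^l:=(w_n^{i,l})_{i\in[N]},\qquad\tau_n:=(\tau(\hat\bbw_{n+1}^i))_{i\in[N]}. \]
Let $M_n:=\max_{l\in I}|v_n^l|$ and $q_n:=|\tau_n|$. Call step $n$ \emph{regular} if $w_{n+1}^{i,l}>0$ for all $i$ and all $l\in I$. On $E$, all late steps are regular. At a regular step,
\begin{equation}\label{rec}
v_{n+1}^l=\xi_n^lv_n^l-\tau_n,\qquad l\in I.
\end{equation}

We now fix some constants. Choose $0<p'<p$ with $\rho_{p'}>1$, and let $\mu$ be the mean of $\log|\xi|$ under the law of $\xi$ tilted by $|\xi|^{p'}$. Jensen's inequality gives $\mu\ge\log\rho_{p'}>0$. Choose $0<\delta<\mu/3$ so small that
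\[ p'':=p'\,\frac{\mu+\delta}{\mu-3\delta}<p,\qquad\mbox{and set}\qquad T:=\Big\lceil\frac{\log d}{\mu-3\delta}\Big\rceil. \]
Call $n$ a \emph{peak} if $q_{n+t}\le e^{\delta t}q_n$ for all $t\ge0$. We will derive incompatible bounds on the density of peaks on $E$. The lower bound is a variant of the Pliss lemma \cite{Pl}. The upper bound uses exponential tilting, as in the tail estimates for multiplicative recursions \cite{Ke}.

\smallskip
\noindent$\bullet$ Step A: \emph{a.s. on $E$, $M_n>0$ for all large $n$.} Suppose that step $n$ is regular and $M_{n+1}=0$. By \eqref{rec}, $|\xi_n^l||v_n^l|=q_n$ for all $l\in I$. Since $|I|\ge2$, this a.s. forces $M_n=q_n=0$, so all particles have the same threshold $\tau$. We average the inequalities $\sum_l(\hat w_{n+1}^{i,l}-\tau)\le1$ with the weights of $\bar\bbw_n$ and find $\tau\ge0$. Hence $w_n^{i,l}=w_{n+1}^{i,l}+\tau\ge w_{n+1}^{i,l}>0$ for $l\in I$. By backward induction, $w_0^{i,l}\ge w_{n+1}^{i,l}$ for $l\in I$. If this happens for infinitely many $n$ on $E$, then $w_0^{i,l}\ge w_\infty^l$ for all $i,l$. This gives $\bbw_0^i=\bbw_\infty$ for all $i$, contrary to $D_0>0$.

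\smallskip
\noindent$\bullet$ Step B: \emph{on $\{M_n>0\}$, for every $t>0$,}
\begin{equation}\label{small}
\begin{aligned}
\Pr(\mbox{step $n$ is regular},\ M_{n+1}\le tM_n\mid\cF_n)&\le Ct,\\
\Pr(\mbox{step $n$ is regular},\ q_n\le tM_n/d\mid\cF_n)&\le Ct.
\end{aligned}
\end{equation}
Choose $l\in I$ with $|v_n^l|=M_n$, and fix all multipliers of step $n$ except $\xi_n^l$. For another $m\in I$, \eqref{rec} gives $2M_{n+1}\ge\big||\xi_n^l|M_n-|\xi_n^m||v_n^m|\big|$. The first bound follows, as $|\xi|$ has a bounded density.

For the second, note that $\tau(z)$ is continuous and piecewise linear in $z^l$. The set of $z^l$ for which $z^l>\tau(z)$ is a half-line. On it, the slope is the reciprocal of the number of positive coordinates of the projection, and so is at least $1/d$. Let particles $i$ and $j$ have the largest and the smallest $l$-th coordinate, so that $w_n^{i,l}\ge\bar w_n^l\ge w_n^{j,l}$. The values of $\xi_n^l$ for which both $w_{n+1}^{i,l}$ and $w_{n+1}^{j,l}$ are positive form an interval. On this interval, $\tau_n^i-\tau_n^j$ increases with slope at least $M_n/d$. The event thus confines $\xi_n^l$ to a set of length at most $2t$.

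\smallskip
\noindent$\bullet$ Step C: \emph{a.s. on $E$, the peaks have lower density at least $c/\log^2d$.} Let $J_n:=\log^+(q_n/q_{n+1})$ if $M_n>0$ and steps $n,n+1$ are regular, and $J_n:=0$ otherwise. In the first case, $q_n$, $M_{n+1}$ and $q_{n+1}$ are a.s. positive by \eqref{small}. For a fixed $l\in I$, \eqref{rec} gives $q_n\le M_{n+1}+|\xi_n^l|M_n$, so that
\[ J_n\le\log\Big(1+|\xi_n^l|\frac{M_n}{M_{n+1}}\Big)+\log^+\frac{M_{n+1}}{q_{n+1}}. \]
By \eqref{small}, $\bbe[J_n^4|\cF_n]\le C\log^4d$. Then \eqref{lln} gives $\sum_{k<n}(\delta+J_k)^2\le Cn\log^2d$ for large $n$, a.s.

On $E$, we have $0<q_n\le1+|\xi_n^l|$ for large $n$. Hence $g_n:=\max_{t\ge0}(\log q_{n+t}-\delta t)$ is finite for large $n$, and $\limsup_ng_n/n\le0$. If such an $n$ is not a peak, then $g_{n+1}=g_n+\delta$. If it is a peak, then $g_{n+1}\ge g_n-J_n$. Summation yields
\[ \delta n\le o(n)+\sum_{k<n,\ k\text{ a peak}}(\delta+J_k), \]
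and the claim follows from the Cauchy--Schwarz inequality.

\smallskip
\noindent$\bullet$ Step D: \emph{a.s. on $E$, the peaks have upper density at most $Cd^{-\delta/\mu}$.} Let $G_n\in\cF_{n+T+2}$ be the event that steps $n,\dots,n+T+1$ are regular, $q_n>0$, and $q_{n+t}\le e^{\delta t}q_n$ for $t\le T+1$. On $E$, the event $G_n$ occurs at every late peak. By \eqref{lln}, it suffices to prove
\begin{equation}\label{Gn}
\Pr(G_n|\cF_n)\le Cd^{-\delta/\mu}.
\end{equation}

For a small $\alpha>0$, call $l\in I$ a \emph{seed} if $|v_{n+1}^l|\ge\alpha q_n$. Choose $\lfloor|I|/2\rfloor$ disjoint pairs in $I$. On $G_n$, if a pair $\{l,m\}$ contains no seed, then by \eqref{rec} the numbers $|\xi_n^l||v_n^l|$ and $|\xi_n^m||v_n^m|$ are nonzero and within a factor $\frac{1+\alpha}{1-\alpha}$ of each other. Given $\cF_n$, the latter events are independent for different pairs. Since $\log|\xi|$ has a bounded density, we can fix $\alpha$ so that each has probability at most $\frac12$. By Hoeffding's inequality, the conditional probability that $G_n$ occurs with fewer than $|I|/8$ seeds is at most $e^{-c|I|}$.

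Let $R_t^l:=\xi_{n+1}^l\cdots\xi_{n+t}^l$. We say that $l$ \emph{climbs} if
\[ \sum_{t=1}^T\frac{e^{\delta t}}{|R_t^l|}\le\frac\alpha2\qquad\mbox{and}\qquad\big|\log|R_T^l|-\mu T\big|\le\delta T. \]
Under the tilted law, the corresponding infinite series converges a.s., because $\mu>\delta$. It is at most $\alpha/2$ with positive probability, since the first multiplier is unbounded and independent of the others. The second condition has tilted probability tending to one. Undoing the tilt and using $\rho_{p'}>1$, we see that for large $d$, each $l$ climbs with probability at least
\[ c\,e^{-p'(\mu+\delta)T}\ge c\,d^{-p''}. \]
These events are independent of each other and of $\cF_{n+1}$, which determines the seeds. So if there are at least $|I|/8$ seeds, one of them climbs, except with conditional probability at most $\exp(-cd^{p-p''})$.

Suppose that $G_n$ occurs and a seed $l$ climbs. Solving \eqref{rec}, we find
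\[ M_{n+T+1}\ge|R_T^l|\,\Big|v_{n+1}^l-\sum_{t=1}^T\frac{\tau_{n+t}}{R_t^l}\Big|\ge\frac\alpha2\,e^{(\mu-\delta)T}q_n>0. \]
By the choice of $T$, it follows that
\[ q_{n+T+1}\le e^{\delta(T+1)}q_n\le Ce^{-\delta T}M_{n+T+1}/d. \]
By \eqref{small}, this happens at a regular step with conditional probability at most $Ce^{-\delta T}\le Cd^{-\delta/\mu}$. Adding the three bounds gives \eqref{Gn}.

For large $d$, Steps C and D are incompatible unless $\Pr(E)=0$.
\end{proof}

\begin{remark}
Suppose that $\rho_0<1<\rho_1$, so that the unconstrained algorithm reaches consensus, and let $\kappa\in(0,1)$ solve $\bbe|\xi|^\kappa=1$. On a large simplex, the algorithm with fixed $\beta$ a.s. does not converge. With any other rule for the weights, it can converge only to a portfolio of at most $d^{\kappa+o(1)}$ assets, even if the optimal portfolio holds all of them. We do not claim that the exponent $\kappa$ is optimal for a given rule.
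\end{remark}

\end{document}
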